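# A Simple Proof That Multiple-Instance Classification with Hyperplanes Is NP-Complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Deciding whether some hyperplane is consistent with a multiple-instance (MI) dataset is NP-complete, even for bags of at most three instances. We prove this with a single gadget: the corners of a triangle form a positive bag, and its centroid forms a negative bag. A consistent hyperplane must cut the triangle, which turns set splitting directly into MI classification. The simplest earlier proof we know is already short, but ours removes (i) its case distinction between literals, (ii) its auxiliary bag, and (iii) its argument about the sign of the bias. The same idea also lowers the bag size to two, which is optimal unless P = NP.

## 1. Introduction

A laboratory assay can report that a molecule binds to a protein without revealing which of the molecule's shapes is responsible. Dietterich et al. (1997) introduced multiple-instance (MI) learning for data of this kind. Labels are attached to *bags* of *instances*, and a bag is positive exactly when some instance in it is positive.

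Support vector machines (SVMs) have been adapted to this setting in several ways (Andrews et al., 2003; Mangasarian & Wild, 2008). Doran & Ray (2014) show that such adaptations face a trade-off between soundness, completeness and convexity. The preliminary version of their paper derives this from its Theorem 1, the NP-completeness of deciding whether a consistent hyperplane exists. Below, we give a simpler proof of that theorem, covering both of their notions of consistency. We then extend it to bags of size two and compare the argument with earlier reductions.

## 2. Complexity of MI Hyperplanes

We first fix the problem. Input coordinates are rational numbers written in binary, and the dimension $n$ is part of the input.

**Definition 1.** *An* MI problem *is a list of finite bags $B_i \subset \mathbb{Q}^n$, each labeled positive or negative. A hyperplane $(w,b) \in \mathbb{R}^n \times \mathbb{R}$, with $f(x) = \langle w,x\rangle + b$, is* consistent *with the problem if*

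$$\begin{cases} f(x) \ge 1 \text{ for some } x \in B_i & \text{when } B_i \text{ is positive,}\\ f(x) \le -1 \text{ for all } x \in B_i & \text{when } B_i \text{ is negative.}\end{cases}$$

*It is* strongly consistent *if, in addition, $|f(x)| \ge 1$ for every instance $x$.*

Kundakcioglu et al. (2010) proved NP-completeness for a margin-maximizing version of the problem. The theorem below, which places no bound on the margin, is due to Diochnos et al. (2012) and to Doran and Ray. Our proof uses two classical results.

* **Set splitting is NP-complete** (Lovász, 1973; Garey & Johnson, 1979, problem SP4). The input is a family $\mathcal F$ of nonempty subsets of $\{1,\dots,n\}$, each of size at most three. The question is whether the elements can be colored red and blue so that every set in $\mathcal F$ contains both colors.
* **Linear feasibility is in P** (Khachiyan, 1979). That is, one can decide in polynomial time whether a system $Az \le d$ with rational coefficients has a real solution.

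**Theorem 1.** *For every $k \ge 3$, it is* NP*-complete to decide whether an MI problem with bags of size at most $k$ has a consistent hyperplane. The same holds for strongly consistent hyperplanes.*

*Proof.* Take a set splitting input $\mathcal F$, and let $e_1,\dots,e_n$ be the unit vectors of $\mathbb{R}^n$. For each $S \in \mathcal F$, create

$$\text{the positive bag } \{e_v : v \in S\} \quad\text{and}\quad \text{the negative bag } \{c_S\}, \quad\text{where } c_S = \frac{1}{|S|}\sum_{v\in S} e_v .$$

This takes polynomial time. For any hyperplane, $f(c_S)$ is the average of $f(e_v)$ over $v \in S$.

Given a consistent hyperplane, color $v$ red if $f(e_v) > 0$ and blue otherwise. Each $S$ has a red element because of its positive bag. It has a blue element because the average $f(c_S)$ is negative.

Given a coloring that splits every set, take $b = 0$, with $w_v = 1$ for red $v$ and $w_v = -5$ for blue $v$. Each $S$ has a red element $v$, for which $f(e_v) = 1$. It also has a blue element, so $f(c_S) \le (-5+1+1)/|S| \le -1$. Every instance has $|f(x)| \ge 1$, so the hyperplane is strongly consistent. Strong consistency implies consistency, so both problems are NP-hard.

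For membership in NP, guess which instance of each positive bag is to satisfy $f(x) \ge 1$. For strong consistency, also guess the sign of $f$ at every other instance. The conditions on $(w,b)$ are then linear inequalities, whose feasibility can be decided in polynomial time. ∎

In this proof, the positive bag says that $S$ contains a red element, and the negative bag says that it contains a blue one. If we impose the two conditions on different sets, smaller bags suffice. For this we start from 3-SAT, the NP-complete problem of satisfying a conjunction of clauses with one to three literals each (Karp, 1972).

**Theorem 2.** *Theorem 1 also holds for $k = 2$, even when every negative bag is a singleton.*

*Proof.* Membership in NP is unchanged. Given a 3-SAT formula, give each literal its own coordinate. Create a positive bag $\{e_z, e_{\neg z}\}$ for each variable $z$, and a negative bag $\{c_S\}$ for each clause $S$, viewed as a set of literals.

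As above, a consistent hyperplane colors the literals so that each pair $\{z,\neg z\}$ has a red member and each clause has a blue member. No two blue literals are complementary, so some assignment makes all of them true. This assignment satisfies the formula.

Conversely, given a satisfying assignment, color the true literals blue and the false ones red. Each pair has a red member and each clause has a blue member, so the weights above again give a strongly consistent hyperplane. ∎

For $k = 1$ there is nothing to guess, and both problems are in P. Hence the bag size in Theorem 2 cannot be lowered unless P = NP.

Following Doran and Ray, call an MI SVM formulation *sound* if each of its feasible points with zero slack gives a consistent hyperplane. Call it *complete* if each consistent hyperplane is feasible with zero slack. When both properties hold, testing for a feasible point with zero slack decides the problem in Theorem 2. Their trade-off therefore holds for bags of size two:

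**Corollary 1.** *Suppose that a formulation can be constructed from the data, and tested for feasibility with zero slack, in polynomial time. If* P $\ne$ NP*, it is not both sound and complete, even on bags of size at most two.*

The corollary covers all linear and convex quadratic programs with rational coefficients that can be constructed in polynomial time, since their constraints are linear.

## 3. Analysis of MI Hardness Reductions

We now describe the closest earlier arguments, to make clear what has been simplified and what has been borrowed.[^1]

**Signed literals.** The simplest earlier proof of Theorem 1 that we know is the reduction from 3-SAT of Diochnos et al. (2012), a variant of one by Kundakcioglu et al. (2010). It represents $z_i$ by $e_i$ and $\neg z_i$ by $-e_i$, makes each clause a positive bag, and adds the negative bag $\{0\}$. A satisfying assignment gives a hyperplane with $w_i = \pm 2$ and $b = -1$. Conversely, the bag $\{0\}$ forces $b \le -1$. Each clause then contains either a literal $z_i$ with $w_i \ge 2$ or a literal $\neg z_i$ with $w_i \le -2$. Setting $z_i$ true exactly when $w_i > 0$ satisfies the clause in both cases.

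That proof must prevent the hyperplane from labeling a literal and its negation both positive, which is the purpose of the extra bag and the bound on $b$. Our proof of Theorem 1 has no such step, because every labeling of the unit vectors is already a coloring. Table 1 lists the differences. Since the earlier argument is only a paragraph long, the saving is in cases and steps, and the two proofs are of similar length.

*Table 1. Ingredients of the two hardness proofs.*

| | Signed literals | Proof of Theorem 1 |
|---|---|---|
| Encoding | $e_i$ or $-e_i$, by type of literal | $e_v$ |
| Bags | one per clause, plus an auxiliary bag | corners and centroid of each set |
| Bias | must be shown negative | plays no role |
| Recovering a solution | bound $b$, bound $w_i$, check two cases | read off the instance labels; a negative average has a negative term |

**Set splitting.** Blum & Rivest (1988) reduce set splitting to training a three-node neural network. Their training points are the origin, the unit vectors, and the indicator vectors of the sets. We take from them the starting problem and the use of a point for each element and each set. Set splitting is purely combinatorial, and choosing it conceals no part of the argument: the proof of Theorem 2 starts from 3-SAT and also implies Theorem 1.

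**Centroids.** Placing a point at a centroid, so that a group of points cannot be separated from it, is also a known device. Giannopoulos et al. (2009) use it in a hardness proof for separation by two hyperplanes. Our contribution is to pair the centroid with a positive bag on the same points.

**Bags of size two.** As we recall it, Kundakcioglu et al. (2010) also treat bags of size two, by a reduction from the partition problem that uses a bound on the margin. Theorem 2 needs neither a margin bound nor large numbers. We do not know of an earlier statement of it.

## 4. Conclusion

We have derived the NP-completeness of MI consistency from one observation: a triangle with a positive corner and a negative centroid has corners on both sides of the hyperplane. The proof handles ordinary and strong consistency together. Applying its two kinds of bags to different sets shows that the problem is hard as soon as a positive bag may contain a second instance.

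[^1]: We did not have at hand the appendix of Doran and Ray's paper, or the texts of Diochnos et al. and Kundakcioglu et al. The reductions attributed to the latter two are recalled from memory and written in our notation. None of our proofs depends on them.
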